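# A Maximal Inequality for One-Sidedly Bounded Differences with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sum whose terms are at most $b$ and have mean zero and variance at most $\sigma^2$ given only the last $r$ partial sums. The standard tail bounds for the $n$-th sum do not depend on $r$. We show that passing to the largest of the first $n$ sums multiplies the worst-case probability of reaching a level $t\le bn/2$ by a factor of exact order $1+\sigma n/(t\sqrt r)$, as long as the product stays below one. For processes which locally have the law of a two-point random walk, the asymptotic constant is found for rare moderate deviations and short memory. We also obtain an integral test for every non-decreasing memory and, for $r=1$, the best constant in Doob's $L^2$ inequality.

*Key words and phrases:* Maximal inequalities, very weak martingales, law of the iterated logarithm, network flows.

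*2020 Mathematics Subject Classification.* 60E15, 60G48, 60F15.

## 1. Introduction

Let $X_1,X_2,\dots$ be square integrable, and write $S_k=\sum_{i\le k}X_i$ and $S_0=0$. Given positive integers $r_k$, let $\mathcal G_k$ be generated by the $S_j$ with $\max(0,k-r_k)\le j<k$. Fix $b_k,\sigma_k>0$. We call $S$ *admissible with memory* $(r_k)$ if
$$E[X_k|\mathcal G_k]=0,\qquad E[X_k^2|\mathcal G_k]\le\sigma_k^2,\qquad X_k\le b_k$$
for all $k$. Our subject is the bound
$$\Pr\Big\{\max_{k\le n}S_k\ge t\Big\}\le\Big(1+\frac{\sigma n}{t\sqrt r}\Big)\exp\Big(\frac{-t^2}{2n(\sigma^2+b^2)}\Big),\tag{1.1}$$
which holds for $t>0$ when $r_k=r$, $b_k=b$ and $\sigma_k=\sigma$, and the necessity of its first factor.

Maurer [11, Theorem 4.2] bounded $\Pr\{S_n\ge t\}$ by the exponential in (1.1), as an extension of his inequality for non-negative variables. The result is presented as one on martingales, but its hypothesis is only admissibility with memory $1$. For a true martingale, Doob's inequality carries the bound over to the maximum at no cost. This raises the question of how much of the past must be remembered for that step, and what is lost when less is remembered.

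Sequences with $E[X_k|S_{k-1}]=0$ are the very weak martingales of Hayes [8] and the v-martingales of Pinelis [13]. Related notions appear in [12] and [2]. Hayes showed that their consecutive pairs have the same laws as those of some martingale. Thus fixed-time bounds such as those of Hoeffding [9], Bentkus [4] and Pinelis [14] are insensitive to the memory. It is known that partial information on joint laws need not control path behaviour (see [3] and [15]), but we know of no earlier determination of the effect of the memory $r$.

For $t=\epsilon n\ge\sqrt n$, the martingale bounds and a union bound over blocks of length $r$ lose a factor of order $1+1/(\epsilon^2r)$. For $\epsilon\le b/2$, the true loss turns out to be the square root of this factor, until the bound becomes trivial. The extremal examples cannot be told from a random walk by looking at any $r+1$ consecutive values.

Section 2 proves (1.1). Sections 3 and 4 determine the order of the worst case and, for these examples, its asymptotics in a moderate deviation range. Section 5 gives the integral test. Under a monotonicity condition, it replaces $2\ln\ln n$ in the law of the iterated logarithm by $\ln(n/r_n)+2\ln\ln n$. Section 6 treats Doob's $L^2$ inequality for $r=1$. The letters $c,C$ denote positive constants depending only on $b/\sigma$, and $\asymp$ means equality up to such constants.

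## 2. Statement and Proof of the Maximal Inequality

**Theorem 2.1.** *Let $S$ be admissible with memory $(r_k)$ and let $t>0$.*

(1) *Let $0=n_0<\dots<n_N=n$ satisfy $n_j-n_{j-1}\le r_k$ whenever $n_{j-1}<k\le n_j$. Put*
$$\ell_j=\Big(\sum_{n_{j-1}<k\le n_j}\sigma_k^2\Big)^{1/2},\qquad L=\sum_{j=2}^N\ell_j,\qquad V=\sum_{k=1}^n(\sigma_k^2+b_k^2).$$
*Then*
$$\Pr\Big\{\max_{k\le n}S_k\ge t\Big\}\le\Big(1+\frac{tL}{2V}\Big)\exp\Big(\frac{-t^2}{2V}\Big).$$

(2) *If $r_k=r$, $b_k=b$ and $\sigma_k=\sigma$, then (1.1) holds.*

*Proof.* Let $f\ge0$ be convex, non-decreasing and differentiable. We show, without requiring $n_0=0$, that
$$f(t)\Pr\Big\{\max_{n_0\le k\le n}S_k\ge t\Big\}\le E[f(S_n)]+\frac12\sum_{j=2}^N\ell_jE[f'(S_{n_{j-1}})].\tag{2.1}$$
The expectations are finite because each $S_k$ is bounded above.

The restriction of $S$ to a block $[n_{j-1},n_j]$ is a martingale in its own filtration. Let $\tau_j$ be the first time in this block with $S_k\ge t$, or $n_j$ if there is none, and put $\Delta_j=f(S_{\tau_j})-f(S_{n_{j-1}})$. If the level is first reached in block $i$, then $f(t)\le f(S_{\tau_i})=f(S_{\tau_1})+\sum_{j=2}^i\Delta_j$. Hence the left side of (2.1) is at most
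$$E[f(S_{\tau_1})]+\sum_{j=2}^NE[\Delta_j]+\sum_{j=2}^NE[(\Delta_j)_-].$$
Optional sampling gives $E[f(S_{\tau_j})]\le E[f(S_{n_j})]$, so the first two terms total at most $E[f(S_n)]$. By convexity,
$$(\Delta_j)_-\le f'(S_{n_{j-1}})\,(S_{\tau_j}-S_{n_{j-1}})_-.$$
Given $S_{n_{j-1}}$, the increment $S_{\tau_j}-S_{n_{j-1}}$ has mean zero and second moment at most $\ell_j^2$. Its negative part therefore has mean at most $\ell_j/2$, and (2.1) follows.

Now take $f(y)=e^{\beta y}$ with $\beta=t/V$. By [11, Theorem 4.2],
$$\ln E[e^{\beta S_k}]\le\frac{\beta^2}2\sum_{i\le k}(\sigma_i^2+b_i^2),$$
which gives (1). For (2), use the division points $n,n-r,n-2r,\dots$ and put $v=\sigma^2+b^2$. The factor in front of the exponential is then at most
$$1+\frac{\beta\sigma\sqrt r}2\sum_{i\ge1}e^{-ir\beta^2v/2}\le1+\frac{\sigma}{\beta v\sqrt r}=1+\frac{\sigma n}{t\sqrt r}.\qquad\square$$

The choice $X_k=\mu-Y_k$ gives a version for non-negative variables.

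**Corollary 2.2.** *Let each $Y_k\ge0$ have mean $\mu>0$ and second moment at most $s^2$, conditionally on the preceding $r$ partial sums. Then for $t>0$*
$$\Pr\Big\{\max_{k\le n}\sum_{i\le k}(\mu-Y_i)\ge t\Big\}\le\Big(1+\frac{sn}{t\sqrt r}\Big)\exp\Big(\frac{-t^2}{2ns^2}\Big).$$

## 3. Comparison to the Binomial Tail

In Sections 3 to 5 we take $b_k=b$ and $\sigma_k=\sigma$. Let $W$ be the random walk with $W_0=0$ whose independent steps equal $b$ with probability $p=\sigma^2/(\sigma^2+b^2)$ and $-\sigma^2/b$ otherwise.

Call $S$ an *$r$-imitation* if $(S_k,\dots,S_{k+r})$ has the law of $(W_k,\dots,W_{k+r})$ for every $k\ge0$. Every $r$-imitation is admissible with memory $r$. Let $M_r(n,t)$ be the supremum of $\Pr\{\max_{k\le n}S_k\ge t\}$ over all admissible $S$ with memory $r$, and let $M_r^*(n,t)$ be the supremum over $r$-imitations.

**Theorem 3.1.**

(1) *For all $n,r\ge1$ and $0<t\le bn/2$,*
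$$M_r(n,t)\asymp M_r^*(n,t)\asymp\min\Big\{1,\Big(1+\frac{\sigma n}{t\sqrt r}\Big)\Pr\{W_n\ge t\}\Big\}.$$

(2) *Put*
$$\Gamma=\frac{n\,E|W_r|}{tr}\Pr\{W_n\ge t\}.$$
*If $b,\sigma$ are fixed and $n,r,t$ vary so that $t/\sqrt n\to\infty$, $t\sqrt r/n\to0$ and $\Gamma\to0$, then $M_r^*(n,t)\sim\Gamma$.*

So the martingale order $\Pr\{W_n\ge t\}$ is recovered once $r$ reaches $(\sigma n/t)^2$, the number of steps needed to detect a drift of $t/n$. For the simple random walk and $r=1$, the loss in (2) is asymptotically $n/t$.

We prove the upper bounds here and the lower bounds in Section 4. By scaling, assume from now on that $b=1-p$ and $\sigma^2=p(1-p)$, so that $W_k+kp$ is binomial. For $y\in\mathbb Z-kp$ write $\pi_k(y)=\Pr\{W_k=y\}$. Let
$$I(z)=(p+z)\ln\frac{p+z}p+(1-p-z)\ln\frac{1-p-z}{1-p},\qquad J(k,y)=kI(y/k).$$
Stirling's formula gives
$$\pi_k(y)\sim\frac{e^{-J(k,y)}}{\sigma\sqrt{2\pi k}}\qquad(k\to\infty,\ y/k\to0).\tag{3.1}$$

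We abbreviate
$$\epsilon=t/n,\qquad x=t/\sqrt n,\qquad u=\epsilon\sqrt r,\qquad\beta=I'(\epsilon),\qquad\lambda=\ln E[e^{\beta W_1}],$$
$$Q=e^{-J(n,t)}=e^{n\lambda-\beta t},\qquad G=\frac Q{\sigma\sqrt{2\pi n}}.$$
For $\epsilon\le b/2$ we have $\beta\asymp\epsilon$, $\lambda\asymp\epsilon^2$ and $Q\le e^{-cx^2}$. As $\epsilon\to0$, $\beta\sim\epsilon/\sigma^2$ and $\lambda\sim\epsilon^2/(2\sigma^2)$.

The numbers $e^{\beta y-k\lambda}\pi_k(y)$ are the binomial probabilities with parameters $k$ and $p+\epsilon$. The local limit theorem therefore gives
$$\pi_k(y)\le Ck^{-1/2}e^{k\lambda-\beta y},\tag{3.2}$$
where $C$ can be taken as $(1+o(1))/(\sigma\sqrt{2\pi})$ if $k\to\infty$ and $\epsilon\to0$. It also gives the familiar estimates
$$\Pr\{W_n\ge t\}\asymp Q/x\quad(x\ge1),\qquad\Pr\{W_n\ge t\}\sim G/\beta\quad(x\to\infty,\ \epsilon\to0).$$
For bounded $x$ this tail is bounded below, and part (1) is trivial because $W$ is itself an imitation. Since $E[(W_r)_+]\asymp\sqrt r$, we have
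$$\Gamma_0:=\frac{G\,E[(W_r)_+]}{r\lambda}\asymp\frac Q{xu},\tag{3.3}$$
and $\Gamma\sim\Gamma_0$ under the assumptions of part (2). We shall also use Hoeffding's bound [9]
$$\Pr\Big\{\max_{j\le r}|W_j|\ge z\sqrt r\Big\}\le2e^{-2z^2}.\tag{3.4}$$

*Proof of the upper bound in (1).* By [4, Lemma 4.4], if $E[X]=0$, $E[X^2]\le\sigma^2$ and $X\le b$, then $E[(X-w)_+^\alpha]\le E[(W_1-w)_+^\alpha]$ for all real $w$ and $\alpha\in\{2,3\}$. Conditioning on $S_{k-1}$ and inducting, we get $E[(S_k-w)_+^\alpha]\le E[(W_k-w)_+^\alpha]$.

The right side is non-decreasing in $k$. For $k\le n$, replace $k$ there by $\lceil(n+k)/2\rceil$ and apply (3.2). With $w=t-1/\beta$ this yields
$$E[(S_k-w)_+^\alpha]\le C\beta^{-\alpha}\frac Qx\,e^{-(n-k)\lambda/2}.$$
Now (2.1), with $f(y)=\beta^3(y-w)_+^3$ and the division points $n-ir$, gives
$$\Pr\Big\{\max_{m\le k\le n}S_k\ge t\Big\}\le C\frac Qx\Big(1+\beta\sqrt r\sum_{i\ge1}e^{-ir\lambda/2}\Big)\le C\frac Qx\Big(1+\frac1u\Big).\tag{3.5}$$
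The case $m=0$ is the required bound. Note that (3.5) holds for any memory with $r_k\ge r$ for $m<k\le n$. $\square$

*Proof of the upper bound in (2).* Let $S$ be an $r$-imitation. Fix $K\ge1$ and let $a\in[t-K\sqrt r-1,\,t-K\sqrt r]$, so that $\beta(t-a)\to0$. Let $m$ be the least number of the form $n-ir$ which is at least $n/2$. Since $r/n\to0$ and $n\lambda\asymp x^2$, (2.1) with $f(y)=e^{\beta y}$ gives
$$\Pr\Big\{\max_{k\le m}S_k\ge a\Big\}\le(1+C/u)e^{m\lambda-\beta a}\le Cxe^{-cx^2}\Gamma_0=o(\Gamma_0).$$

Put
$$R_k=(S_{k+r}-S_k)_++\Big(\max_{j\le r}(S_{k+j}-S_k)-K\sqrt r\Big)_+.$$
Suppose that $S$ stays below $a$ up to time $m$ and reaches $t$ by time $n$. Take the first $k\in\{m,m+r,\dots,n-r\}$ with $S_{k+r}\ge a$ or $\max_{j\le r}S_{k+j}\ge t$. Then $a-R_k\le S_k<a$.

The variable $R_k$ is independent of $S_k$ and has the law of $R_0$. On average over $a$, the interval $[a-R_k,a)$ contains $R_k$ points of $\mathbb Z-kp$. Averaging and using (3.2), we obtain
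$$\Pr\Big\{\max_{k\le n}S_k\ge t\Big\}\le o(\Gamma_0)+(1+o(1))\,G\,E[R_0e^{\beta R_0}]\sum_{1\le i\le n/(2r)}\frac{e^{-ir\lambda}}{\sqrt{1-ir/n}}.$$
As $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$, the sum is at most $1/(r\lambda-r/n)\sim1/(r\lambda)$. By (3.4) and $\beta\sqrt r\to0$,
$$E[R_0e^{\beta R_0}]\le(1+C/K+o(1))E[(W_r)_+].$$
Hence $\limsup M_r^*/\Gamma_0\le1+C/K$, and $K$ is arbitrary. $\square$

## 4. Imitations of a Random Walk

The lower bounds rest on the observation that $r$ independent steps, repeated periodically, still look independent in every window of length $r$. Such a path moves with speed of order $1/\sqrt r$. We use network flows to fit many of these paths into the laws of $W$. The quantity minimized below is an expected number of entrances, as in Hunter's bound for a union [10].

Put $h=\lceil n/2\rceil$ and fix levels $t_h\le\dots\le t_n$. We say that $S$ *crosses* if $S_k\ge t_k$ for some $k\in[h,n]$. Write $\omega_k=(W_k,\dots,W_{k+r-1})$ and form the following finite network.

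* The nodes are a source and the pairs $(k,\omega)$, where $0\le k\le n$ and $\omega$ is a possible value of $\omega_k$.
* The source is joined to $(0,\omega)$ with capacity $\Pr\{\omega_0=\omega\}$.
* For $k<n$, each possible value of $(W_k,\dots,W_{k+r})$ is an arc from its first $r$ entries to its last $r$ entries. Its capacity is its probability.

A *target* is a node $(k,\omega)$ with $k\ge h$ whose first entry is at least $t_k$. A *cut* is a set $A$ of nodes containing every target but not the source. Its capacity $\delta(A)$ is the total capacity of the arcs entering $A$. This is the expected number of entrances of $(k,\omega_k)$ into $A$, so
$$\Pr\{(k,\omega_k)\in A\}\le\delta(A)\qquad\text{for every }k.\tag{4.1}$$

**Lemma 4.1.** *Some $r$-imitation crosses with probability at least $\min_A\delta(A)$.*

*Proof.* The capacities form a unit flow $\phi$ from the source to the nodes at time $n$. By the max-flow min-cut theorem [7], there is a flow $g\le\phi$ from the source to the targets, of value $\min_A\delta(A)$, in which nothing leaves a target.

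Start a particle at the source, and mark it with probability equal to this value. A marked particle chooses its next arc in proportion to $g$ and loses the mark on arrival at a target. An unmarked particle chooses in proportion to $\phi-g$. By induction on time, each arc is traversed with the mark with probability $g$, and without it with probability $\phi-g$.

So the particle describes a sequence $S_0,\dots,S_{n+r-1}$ whose windows have the right laws, and this sequence crosses whenever the particle started with a mark. Continue it with independent steps. $\square$

A *periodic path* is a sequence $y_k\in\mathbb Z-kp$, $k\in\mathbb Z$, whose steps lie in $\{1-p,-p\}$ and have period $r$. It is specified by $y_n$ and the vector $\xi$ of the $r$ steps following time $n$. Let $q(\xi)$ be the probability of these steps under $W$, and let $D=D(\xi)$ be their sum. At time $k$ the path uses an arc of capacity $\pi_k(y_k)q(\xi)$. One arc determines the whole path, so distinct periodic paths share no arc.

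Fix $K\ge1$. Call $\xi$, and the path, *regular* if $D\ge\sqrt r/K$ and $|\xi_1+\dots+\xi_j|\le K\sqrt r$ for all $j\le r$. A regular path stays close to a line:
$$|y_k-z_k|\le2K\sqrt r,\qquad\text{where }z_k=y_n-(n-k)D/r.\tag{4.2}$$
By (3.4),
$$\sum_{\xi\text{ regular}}q(\xi)D(\xi)\ge(1-C/K)\,E[(W_r)_+].\tag{4.3}$$

Suppose that $y_h\le0$ and $y_n\ge t_n$, the levels being positive. Let $k_1$ be the first $k\ge h$ with $y_k\ge t_k$, and let $k_0$ be the last $k<k_1$ with $y_k\le0$. We call $(k_0,k_1]$ the *ascent* of the path. During the ascent, $0<y_k<t_k+1$.

**Lemma 4.2.** *Let $n\ge(14K)^2r$ and $t_h\ge\sqrt n$. Consider finitely many regular paths with $y_h\le0$ and $y_n\ge t_n$, whose ascents lie in a common set of at most $H$ times. Assign to each a number $\rho\in(0,\bar\rho]$ such that $\rho\le\pi_k(y_k)$ during its ascent. Let $F$ be the sum of the weights $\rho\,q(\xi)$. Then some $r$-imitation crosses with probability at least*
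$$\frac F{1+CK\bar\rho H/\sqrt r}.$$

*Proof.* Let $A$ be a cut, and let $F'$ be the total weight of the paths which lie in $A$ during their whole ascent. Every ascent ends at a target, so each of the other paths enters $A$ along an arc whose capacity is at least its weight. These arcs are distinct, whence $F-F'\le\delta(A)$.

For a given path, call $k$ *central* if $3K\sqrt r\le z_k\le\sqrt n-3K\sqrt r$. By (4.2) and the monotonicity of $z$, central times belong to the ascent and satisfy $0<y_k<\sqrt n$. At these times $\pi_k(y_k)\ge c/\sqrt n$, so the weight of the path is at most $C\bar\rho\sqrt n$ times the capacity of the arc it uses.

Since $D/r\le K/\sqrt r$, each path has at least $\sqrt{nr}/(2K)$ central times. Summing over the paths counted in $F'$ and their central times, and using (4.1), we find
$$F'\,\frac{\sqrt{nr}}{2K}\le C\bar\rho\sqrt n\,H\,\delta(A).$$
Thus $F\le(1+CK\bar\rho H/\sqrt r)\,\delta(A)$, and Lemma 4.1 applies. $\square$

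*Proof of the lower bounds in Theorem 3.1.* Take $t_k=t$ and assume $x^2\ge4K$. Below, $o(1)$ refers to $u\to0$ with $K$ fixed, and is uniform in $x$. In this limit $\epsilon\to0$, $r/n\to0$ and $\sqrt r/t\to0$.

We use all regular paths for which
$$s:=(y_n-t)r/D\in[0,K/\epsilon^2].$$
The line $z$ reaches $t$ at the real time $\nu=n-s\ge3n/4$, and its slope is at least $1/(K\sqrt r)=\epsilon/(Ku)$. For small $u$, (4.2) then shows that $y_h\le0$ and that we may take $H=K/\epsilon^2+2Kt\sqrt r$.

For $y\ge0$ the function $J(k,y)$ increases in $y$, decreases in $k$ and is homogeneous of degree one. At an ascent time $k\le\nu$ we have $z_k\le tk/\nu$, and hence $y_k\le(k/\nu)(t+4K\sqrt r)$. At an ascent time $k>\nu$ we have $y_k<t+1$. In both cases
$$J(k,y_k)\le J(\nu,t+4K\sqrt r)=J(\nu,t)+o(1),$$
because $\partial_yJ=O(\epsilon)$ in this range.

Furthermore $-\partial_kJ(k,t)\sim\lambda n^2/k^2$ for $\nu\le k\le n$. Integrating, we get
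$$J(\nu,t)\le J(n,t)+\theta\lambda s+o(1),\qquad\text{where }\theta=(1-K/x^2)^{-1}\le4/3.$$
By (3.1) we may therefore take $\rho=(1-o(1))Ge^{-\theta\lambda s}$ and $\bar\rho=G$.

For fixed $\xi$ the values of $s$ form an arithmetic progression with step $r/D$, and $\lambda r/D\to0$. So the sum of $e^{-\theta\lambda s}$ over these values is at least $(1-e^{-cK}-o(1))D/(\theta\lambda r)$. With (4.3) this gives
$$F\ge(1-C/K-o(1))\,\Gamma_0/\theta.$$
Also $\bar\rho H/\sqrt r\le CK(\Gamma_0+xQ)$ by (3.3). Lemma 4.2 yields
$$M_r^*(n,t)\ge\frac{(1-C/K-o(1))\,\Gamma_0}{\theta\,\big(1+CK^2(\Gamma_0+xQ)\big)}.\tag{4.4}$$

For part (1), fix a large $K$. Since $xQ$ is bounded, there is $u_0>0$ such that $M_r^*\ge c\min\{1,Q/(xu)\}$ whenever $u\le u_0$ and $x^2\ge4K$. This is the required bound. In all other cases $S=W$ suffices.

In part (2) we have $\theta\to1$ and $\Gamma_0+xQ\to0$. So (4.4) gives $\liminf M_r^*/\Gamma_0\ge1-C/K$ for every $K$. $\square$

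## 5. The Iterated Logarithm

Let $\psi_n\ge1$ be non-decreasing. The Kolmogorov–Erdős–Feller test [6] says that $W_n\ge\sigma\psi_n\sqrt n$ holds infinitely often with probability zero or one, according as $\sum n^{-1}\psi_ne^{-\psi_n^2/2}$ converges or diverges. Limited memory adds one term to this series.

**Theorem 5.1.** *Let $b_k=b$ and $\sigma_k=\sigma$, and let $r_n$ and $\psi_n\ge1$ be non-decreasing. Put*
$$a_n=\Big(\frac{\psi_n}n+\frac1{\sqrt{nr_n}}\Big)e^{-\psi_n^2/2}.$$

(1) *If $\sum a_n<\infty$, then every admissible $S$ with memory $(r_n)$ almost surely satisfies $S_n<\sigma\psi_n\sqrt n$ for all large $n$.*

(2) *If $\sum a_n=\infty$, then some admissible $S$ with memory $(r_n)$ almost surely satisfies $S_n\ge\sigma\psi_n\sqrt n$ infinitely often.*

*Proof.* Both terms of $a_n$ are non-increasing, so Cauchy's condensation test applies to each. We also use that $J(k,y)=y^2/(2\sigma^2k)+o(1)$ when $y=O(\sqrt{k\ln k})$.

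(1) Replacing $\psi_n$ by $\min\{\psi_n,1+2\sqrt{\ln n}\}$ lowers the boundary and preserves convergence, so we make this replacement. Let $N$ be a large power of $2$, and put $\psi=\psi_N$ and $r=r_N$. Cover $[N,2N]$ by at most $C\psi^2$ subintervals $[m,n]$ with $n-m\le N/\psi^2$.

On each of them apply (3.5) with $t=\sigma\psi\sqrt m$. Here $x\asymp\psi$, $u\asymp\psi\sqrt{r/N}$ and $Q\le Ce^{-\psi^2/2}$. The boundary is therefore reached in $[N,2N]$ with probability at most
$$C\big(\psi+\sqrt{N/r}\big)e^{-\psi^2/2}=CNa_N.$$
These bounds are summable over the powers of $2$, and the Borel–Cantelli lemma applies.

(2) If the classical series diverges, take $S=W$. Otherwise $\psi_n\to\infty$, and with $n_j=4^j$ we have
$$\sum_j\psi_{n_j}e^{-\psi_{n_j}^2/2}<\infty,\qquad\sum_jd_j=\infty,\qquad\text{where }d_j=\sqrt{n_j/r_{n_j}}\;e^{-\psi_{n_j}^2/2}.$$
Fix $K$ so that $C/K\le1/2$ in (4.3), and then a small $\eta>0$. Writing $n=n_j$, $r=r_n$ and $\psi=\psi_n$, call $j$ *good* if $\psi\sqrt{r/n}\le\eta$ and $\psi\le2\sqrt{\ln n}$. The other indices contribute a finite amount to $\sum d_j$.

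For large good $j$ we apply Lemma 4.2 with $t_k=\sigma\psi\sqrt k$ to all regular paths with $t_n\le y_n\le t_n+nD/(4r)$. If $\eta$ is small, then $n\ge(14K)^2r$ and
$$y_h\le\sigma\psi\sqrt n-\frac n{4K\sqrt r}+2K\sqrt r\le0.$$
By (3.1) we may take $\rho=\bar\rho=cn^{-1/2}e^{-\psi^2/2}$ and $H=n$. Then $F\ge cd_j$ by (4.3), and $\bar\rho H/\sqrt r\le Cd_j$. So some $r_{n_j}$-imitation $S^{(j)}$ crosses with probability at least $c\min\{1,d_j\}$. For all other $j$ put $S^{(j)}=W$.

We now join these processes. On $[n_j/2,n_j]$, given the past, let $S$ follow the conditional law of $S^{(j)}$ given its value at time $n_j/2$. At all other times let $S$ take fresh independent steps distributed as $W_1$. Inductively, $S_k$ has the law of $W_k$, and $S$ has the law of $S^{(j)}$ on $[n_j/2,n_j]$.

For $n_j/2<k\le n_j$, the step $X_k$ has the law of $W_1$ and is independent of the vector of the $S_i$ with $\max(n_j/2,k-r_{n_j})\le i<k$. If $k-r_{n_j}\le n_j/2$, the construction makes it independent of the entire past. Since $r_k\le r_{n_j}$, the process $S$ is admissible.

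Let $B_j$ be the event that $S_k\ge\sigma\psi_k\sqrt k$ for some $k\in[n_j/2,n_j]$. As $\psi_k\le\psi_{n_j}$ there, $\sum\Pr(B_j)=\infty$.

The process $S$ has the Markov property at all the times $n_j/2$ and $n_j$. The pair $(S_{n_j},S_{2n_j})$ has the law of $(W_{n_j},W_{2n_j})$, whose maximal correlation is $2^{-1/2}$ by [5]. Conditioning a centred variable backwards across each such gap thus multiplies its $L^2$ norm by at most $2^{-1/2}$. Therefore
$$|\operatorname{Cov}(1_{B_i},1_{B_j})|\le2^{-|i-j|/2}\sqrt{\Pr(B_i)\Pr(B_j)}.$$
It follows that the variance of $\sum_{j\le m}1_{B_j}$ is at most $C$ times its mean. By Chebyshev's inequality, infinitely many $B_j$ occur almost surely. $\square$

**Corollary 5.2.** *In the same setting, let $r_n\le n$, and suppose that a non-decreasing sequence $\varphi_n$ satisfies $\varphi_n\sim\ln(n/r_n)+2\ln\ln n$. Then every admissible $S$ with memory $(r_n)$ satisfies*
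$$\limsup_{n\to\infty}\frac{S_n}{\sigma\sqrt{n\varphi_n}}\le1\quad\text{almost surely,}$$
*and some such $S$ attains equality almost surely.*

*Proof.* If $\psi_n^2=(1+\gamma)\varphi_n$ with $\gamma>0$, then $a_n=O(n^{-1}(\ln n)^{-1-\gamma/2})$. For equality, choose $\gamma_n\downarrow0$ so slowly that $\psi_n^2=(1-\gamma_n)\varphi_n\le\ln(n/r_n)+2\ln\ln n$ for large $n$. Then $a_n\ge1/(n\ln n)$. $\square$

Under the hypothesis of [11], with constant $b$ and $\sigma$, the exact envelope is thus $\sigma\sqrt{n\ln n}$. A memory as long as $n/\ln n$ still changes the classical law, to $\sigma\sqrt{3n\ln\ln n}$.

## 6. Unbounded Differences

For memory $1$, with no bounds on the differences or their conditional variances, the mean square of the maximum has an exact bound. Put $\kappa_1=1$ and define $\kappa_k>1$ by
$$\kappa_k-\big(\sqrt{\kappa_k}-\sqrt{\kappa_k-1}\big)^2=\kappa_{k-1}.$$
Then $\kappa_2=4/3$ and $\kappa_k^2-\kappa_{k-1}^2\to1/2$, so $\kappa_n\sim\sqrt{n/2}$. The argument below is pathwise, in the spirit of the proof of Doob's inequality in [1].

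**Theorem 6.1.** *If the $X_k$ are square integrable and $E[X_k|S_{k-1}]=0$, then*
$$E\Big[\max_{k\le n}S_k^2\Big]\le\kappa_nE[S_n^2].$$
*The constant $\kappa_n$ is best possible for every $n$.*

*Proof.* For real $y,z$ and $\kappa>1$ we have
$$(\sqrt\kappa\,z-\sqrt{\kappa-1}\,y)^2-(z^2-y^2)=(\sqrt{\kappa-1}\,z-\sqrt\kappa\,y)^2.$$
Hence $(z^2-y^2)_+\le(\sqrt\kappa\,z-\sqrt{\kappa-1}\,y)^2$. Since $E[S_kS_{k-1}]=E[S_{k-1}^2]$, this gives for $k\ge2$
$$E[(S_k^2-S_{k-1}^2)_+]\le\kappa_kE[S_k^2]-\kappa_{k-1}E[S_{k-1}^2].\tag{6.1}$$
Equality holds if $S_k=v_k^{\pm1}S_{k-1}$, where $v_k=\sqrt{\kappa_k/(\kappa_k-1)}$. The asserted bound follows from (6.1) and
$$\max_{k\le n}S_k^2\le S_1^2+\sum_{k=2}^n(S_k^2-S_{k-1}^2)_+.\tag{6.2}$$

For sharpness, let $Z_1$ have density proportional to $y^{-3}$ on $[1,T]$. Given $Z_{k-1}$, let $Z_k=v_kZ_{k-1}$ with probability $1/(1+v_k)$, and $Z_k=Z_{k-1}/v_k$ otherwise. Then $E[Z_k|Z_{k-1}]=Z_{k-1}$. So far only the laws of consecutive pairs are prescribed.

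Put $B=v_2\cdots v_n$. For $k\ge2$ and $y\in[B,T/B]$, the conditional probability that the last step was upward, given $Z_k=y$, is $v_k^3/(1+v_k^3)>1/2$. The next step has to be upward with probability less than $1/2$. We can therefore join the pairs so that, in this range, only paths which have just risen rise again.

Every path with $Z_1\in[B^2,T/B^2]$ is then unimodal and gives equality in (6.2). As $T\to\infty$, the other paths contribute a bounded amount to the expectations, while $E[Z_n^2]\to\infty$. Multiplying $Z$ by an independent symmetric sign gives the required $S$. $\square$

## 7. Conclusion

Conditioning on the present sum is enough for a deviation bound at a fixed time. For constant $b$ and $\sigma$, a bound of the same order on the maximum at a rarely reached level $t\le bn/2$ needs a memory of about $(\sigma n/t)^2$ steps. With a shorter memory, periodic paths account for the loss. We have not determined the asymptotic constant of $M_r(n,t)$ for the full admissible class, nor the exact order when the $b_k$ and $\sigma_k$ vary with $k$.
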